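# How Much Aggregated Information Does a Fairness Proof Need? A Near-Tight Worst-Case Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FairZK proves the group fairness of a secret model in zero knowledge by evaluating a score that depends only on the model and on aggregated statistics of the data. Its reported scores all exceed the trivial bound of 1, and its authors ask for better bounds of the same kind. We determine how much aggregated information such a bound needs in the worst case. We allow any score, and any deterministic statistic that is fixed before the model, ignores the order of the records, and can be updated one record at a time.

Consider datasets of at most $N$ records with $F\ge2$ features of $q$ values each. Suppose the statistic has at most $c\varepsilon^3\min\{N,q^{F-1}\}/\log^{5/2}N$ bits, where $c$ is an absolute constant. We prove that there are a logistic regression model and a dataset with two *identical* groups on which every sound score is at least $1-\varepsilon$. The bound is tight up to a factor polynomial in $F$, $\log q$, $\log N$ and $1/\varepsilon$. Thus two features with $N$ values each, or about $\log N$ binary features, already force the statistic to be nearly as large as the dataset. For networks with one hidden layer, such datasets exist close to every sufficiently spread-out population whose support is somewhat smaller than $N$.

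## 1. Introduction

A lender may want to show that its model treats two demographic groups alike without disclosing the model. A zero-knowledge proof can do this by running the model on every record of an audit dataset, but proving that many inferences is expensive.

FairZK, by Zhang et al. [1], avoids the inferences. It reduces the dataset once to two vectors: the difference $\delta_x$ of the group means, and the largest deviations $\Delta_x$ from those means. The model owner then proves the value of a *fairness score*, which bounds the disparity of the model on every dataset with these statistics. The approach scales to 47 million parameters.

The bounds, however, are loose. Disparity is at most 1, while the scores reported in [1] range from 1.17 to 2021.59. The authors attribute this to their layer-by-layer analysis, and call for better bounds that still use only the model and aggregated information. One could sharpen the analysis, or publish more: covariances, higher moments, marginal tables, or sketches designed for the purpose. We ask how far these improvements can go.

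**Our Approach.** We find two datasets with exactly the same statistic. In the first, the groups are identical, so every model is perfectly fair. In the second, a logistic regression model separates the groups almost completely. A score takes the same value on both, so soundness on the second makes it nearly useless on the first. This holds whatever proof system is used and however long the score takes to compute.

There are two difficulties. The statistic need not be linear, and the datasets must be only slightly larger than the statistic, even when the feature space is much larger than both.

**Our Contributions.** All lower bounds concern the deterministic, order-independent, updatable statistics of Definition 1.

- **A characterization for every model class.** On a finite domain $X$, an $s$-bit statistic certifies fairness essentially no better than $O(s\log|X|)$ group averages do. This holds once $N$ exceeds $s\log|X|$ by a polylogarithmic factor. The best worst-case score on identical groups is then governed by the Kolmogorov width of the model class (Theorems 1 and 2).

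- **A near-tight bound for logistic regression.** The required length is $\min\{N,q^{F-1}\}$, up to the factors stated above. It is necessary for guaranteeing a score below $1-\varepsilon$ on identical groups. It is sufficient for a score within $\varepsilon$ of the truth on all datasets (Theorem 3).

- **Hard datasets near a prescribed population.** For one hidden layer and binary features, the uncertifiable dataset can be placed $\varepsilon$-close to any population with support size $O(\varepsilon N/\log^{3/2}N)$ and largest probability $O(\varepsilon^2/(s\log N))$, for small enough implied constants (Theorem 4).

### 1.1 Related Work

**Fairness certification.** OATH [2] checks a random sample of inferences. Luck et al. [3] show that a provider who knows the audit data can pass an audit and misbehave on fresh data. Our obstruction is different: it concerns fair models that cannot be certified on the audit dataset itself. We know of no earlier lower bound for fairness scores that allows the aggregated statistic to be chosen freely.

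**Streaming and sketching.** The closest work to Theorem 1 reduces streaming algorithms to linear sketches. It includes Ganguly [4], Li, Nguyen and Woodruff [5], Kallaugher and Price [6], and Jiang, Liu and Yu [7], who use Gaussian smoothing to handle streams of polynomial length. These reductions use deletions and streams at least as long as the domain size. Gribelyuk et al. [8] lift lower bounds from real to integer linear sketches. Theorem 1 uses neither deletions nor linearity, and its dataset size depends only logarithmically on the domain.

Munteanu et al. [9] prove a near-linear space bound for approximating the logistic *loss* multiplicatively. For additive error in model outputs, small samples and order-dependent mergeable summaries exist [10, 11]. Our bound therefore cannot follow from a general streaming lower bound.

**Approximate rank.** Klivans and Sherstov [12] show that approximating majority functions on $F$ bits within $O(1/\sqrt F)$ needs dimension $\Omega(2^F/F)$. Sherstov [13] and Hatami, Hosseini and Lovett [14] construct halfspace matrices with exponentially small discrepancy. We need the sharp exponent at near-maximal error, which Lemma 4 supplies.

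**Borrowed ideas.** The halving argument in Lemma 2 is the dominating-set argument of Ko [15], in the hypergraph form used by Dell [16]. Isolating the linear Hermite term in Lemma 3 is the idea behind Pisier's bound on the K-convexity constant [17]. For statistics with values in a group, Theorem 1 is close in spirit to the reverse Minkowski theorem [18]. Lemma 4 uses Fourier averaging as in geometric discrepancy [19]. Lemma 5 is the standard combination of dyadic intervals with incoherent vectors [20].

## 2. Preliminaries

Logarithms are in base 2, and $[q]=\{0,\dots,q-1\}$. Floors $\lfloor g\rfloor$, fractional parts $\{g\}$ and inequalities between vectors are coordinatewise. We write $\mathbf 1_S$ for the indicator of $S$, and extend vectors on subsets by zeros. Throughout, $N\ge2$ and $s\ge1$ are integers and $0<\varepsilon<1$.

### 2.1 Models and Fairness

Let $X$ be a finite set of at least two feature vectors. A *histogram* is a vector $v\in\mathbb Z_{\ge0}^X$, of size $|v|=\|v\|_1$. A *dataset* is a pair $D=(v_0,v_1)$ of histograms, one for each group, of total size at most $N$.

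A *model* is a function $h:X\to[0,1]$. As in [1], its disparity on a dataset with nonempty groups is
$$\Delta_{SP}(h,D)=\left|\frac{\langle v_0,h\rangle}{|v_0|}-\frac{\langle v_1,h\rangle}{|v_1|}\right|.$$
We call $D$ *balanced* if $v_0=v_1\ne0$. Every model has disparity 0 on a balanced dataset.

A logistic regression model is $h(x)=\sigma(\langle w,x\rangle-b)$, where $\sigma(z)=1/(1+e^{-z})$. All our models have bias terms.

### 2.2 Widths and Gaussian Noise

**Kolmogorov width.** For a model class $\mathcal H$ and a real $r\ge1$, let
$$d_r(\mathcal H)=\inf_{\dim E\le r}\ \sup_{h\in\mathcal H}\ \operatorname{dist}_\infty(h,E),$$
where $E$ ranges over linear subspaces of $\mathbb R^X$. By duality,
$$\operatorname{dist}_\infty(h,E)=\max\{\langle t,h\rangle:\ t\perp E,\ \|t\|_1\le1\}.\tag{1}$$

**Hermite expansion.** Let $g,z$ be independent standard Gaussian vectors, and let $\zeta,f$ be square-integrable functions. For $|\theta|\le1$,
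$$\mathbb E\big[\zeta(g)\,f(\theta g+\sqrt{1-\theta^2}\,z)\big]=\sum_{d\ge0}\alpha_d\theta^d,\tag{2}$$
where $\alpha_d$ is the inner product of the degree-$d$ Hermite parts of $\zeta$ and $f$ [21, Ch. 11]. In particular,
$$\alpha_0=\mathbb E\zeta\,\mathbb Ef,\qquad \alpha_1=\langle\mathbb E[\zeta(g)g],\mathbb E[f(g)g]\rangle,\qquad \sum_d|\alpha_d|\le\|\zeta\|_2\|f\|_2 .$$

## 3. Limits of Aggregated Information

### 3.1 Aggregated Statistics and Scores

**Definition 1 (Aggregated statistic).** An $s$-bit aggregated statistic is a map $\mathsf{Agg}$ from datasets to $\{0,1\}^s$ with the following property. When a record is added to a dataset of size below $N$, the new value is a function of the old value and the record, including its group. The same definition applies to maps on single histograms.

Examples include counts, finite-precision sums of arbitrary functions, minima, maxima, marginal tables, modular sketches, and all tuples of these. The pair $(\delta_x,\Delta_x)$ of [1] is computed from the counts, sums, minima and maxima of each group.

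Adding records one at a time gives the *replacement property*: if $D+D''$ and $D'+D''$ both have size at most $N$, then
$$\mathsf{Agg}(D)=\mathsf{Agg}(D')\ \Longrightarrow\ \mathsf{Agg}(D+D'')=\mathsf{Agg}(D'+D'').\tag{3}$$

**Definition 2 (Sound score).** A function $\mathsf{Score}$ is sound for $\mathcal H$ if $\mathsf{Score}(h,\mathsf{Agg}(D))\ge\Delta_{SP}(h,D)$ for all $h\in\mathcal H$ and all $D$ with nonempty groups.

**Definition 3 (Concealment).** $\mathsf{Agg}$ *conceals disparity $\eta$* for $\mathcal H$ if there are $h\in\mathcal H$, a balanced dataset $D$, and a dataset $D'$ with
$$\mathsf{Agg}(D)=\mathsf{Agg}(D')\qquad\text{and}\qquad\Delta_{SP}(h,D')\ge\eta .$$

In that case every sound score of $h$ on $D$ is at least $\eta$, although the true disparity is 0.

### 3.2 Warm-up Example: Means and Ranges

Take one feature. Let $v$ contain $K$ copies of $1$, two copies of $-K$ and one copy of $K$, and let $v'$ be its mirror image. Both have size $K+3$, sum 0, minimum $-K$ and maximum $K$. So $(v,v)$ and $(v,v')$ have the same $(\delta_x,\Delta_x)$. On $(v,v')$, the disparity of $\sigma(wx)$ tends to $(K-1)/(K+3)$ as $w\to\infty$.

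Here a few extra records cancel everything that the statistic sees. We next show how to achieve this for an arbitrary statistic.

### 3.3 Directions That a Statistic Cannot See

Fix an $s$-bit aggregated statistic $\phi$ on histograms. Set $\phi(v)=\bot$ for integer vectors that have a negative entry or size above $N$. Define
$$k=\lceil\log N\rceil+12,\qquad T=\lceil3\sqrt k\rceil,\qquad \tau=4k,\qquad B=5kT=O(\log^{3/2}N).$$
Among at most $N$ standard Gaussians, the probability that some has absolute value at least $T$ is at most
$$2Ne^{-T^2/2}\le2^{-4k}.\tag{4}$$

For $A\subseteq X$, let $g$ be a standard Gaussian vector in $\mathbb R^A$. Put
$$u(g)=\lfloor g\rfloor+T\mathbf 1_A,\qquad Y_A=\big(\{g\},\,\phi(u(g))\big).$$
For $x\in A$, let $\zeta_{A,x}=g_x-\mathbb E[g_x\mid Y_A]$. We say that $x$ is *hidden in $A$* if $\mathbb E\zeta_{A,x}^2\ge1/80$, and then define
$$t_{A,x}=\frac{\mathbb E[\zeta_{A,x}\,g]}{\mathbb E\zeta_{A,x}^2}\in\mathbb R^A .$$
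The $x$-coordinate of $t_{A,x}$ equals 1.

**Lemma 1.** *In every set $A$, all but at most $7s$ points are hidden.*

*Proof.* Suppose that $m\ge1$ points are not hidden. For each of them, guess $\lfloor g_x\rfloor$ by rounding $\mathbb E[g_x\mid Y_A]-\{g_x\}$ to the nearest integer. A guess fails only if $|\zeta_{A,x}|\ge1/2$, which has probability at most $1/20$. By Markov's inequality, at least $0.9m$ guesses are correct with probability at least $1/2$.

Now condition on $\{g\}$. The coordinates of $g$ remain independent. Each possible value $y$ of a coordinate has probability at most $1/2$, because $y-1$ and $y+1$ together are $2e^{-1/2}\cosh y>1$ times as likely. By Hoeffding's inequality, a fixed vector of guesses has at least $0.9m$ correct entries with probability at most $e^{-0.32m}$.

Given $\{g\}$, at most $2^{s+1}$ vectors of guesses can occur. Hence $1/2\le2^{s+1}e^{-0.32m}$, which gives $m\le2.2(s+2)\le7s$. ∎

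**Lemma 2.** *There is $U\subseteq X$ with $|U|\le14s\log|X|$ such that every $x\notin U$ is hidden in some set $A_x\subseteq U\cup\{x\}$.*

*Proof.* Start with $R=X$ and $U=\emptyset$. While $|R|\ge14s$, consider a uniformly random $14s$-subset $A$ of $R$ and a uniformly random $x\in A$. By Lemma 1, $x$ is hidden in $A$ with probability at least $1/2$.

By averaging, some $U'\subseteq R$ of size $14s-1$ has the property that at least half of the points $x\in R\setminus U'$ are hidden in $U'\cup\{x\}$. Add $U'$ to $U$, and delete both $U'$ and those points from $R$.

Each round at least halves $R$, so there are at most $\log|X|-1$ rounds. At the end, add the fewer than $14s$ remaining points to $U$. ∎

The next lemma is the main step. After a little noise is added, moving a histogram along $t_{A,x}$ barely changes the distribution of its statistic.

**Lemma 3.** *Let $A\subseteq S\subseteq X$, and let $x$ be hidden in $A$. Let $\rho$ map the values of $\phi$ to $[0,1]$. For a standard Gaussian $G\in\mathbb R^S$, define*
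$$p(a)=\mathbb E\,\rho\big(\phi(\lfloor a+\tau G\rfloor)\big),\qquad a\in\mathbb R^S.$$
*If $a\ge B\mathbf 1_S$ and $\|a\|_1+B|S|\le N$, then $|\langle\nabla p(a),t_{A,x}\rangle|\le160\cdot2^{-k}$.*

*Proof.* Write $\zeta=\zeta_{A,x}$, and let $G'$ be the part of $G$ outside $A$. For $y\in\mathbb R^A$, put
$$f(y)=\mathbb E_{G'}\,\rho\big(\phi(\lfloor a+\tau(y,G')\rfloor)\big).$$
The function $p$ is a Gaussian convolution of a bounded function. It is therefore smooth, and the restriction of $\nabla p(a)$ to $A$ is $\mathbb E[f(g)g]/\tau$.

Let $\Psi(\theta)=\sum_d\alpha_d\theta^d$ be the expectation in (2). Since $\mathbb E\zeta=0$ and $\|\zeta\|_2,\|f\|_2\le1$, we have
$$\alpha_0=0,\qquad\sum_d|\alpha_d|\le1,\qquad \frac{\alpha_1}{\tau}=\mathbb E\zeta^2\cdot\langle\nabla p(a),t_{A,x}\rangle.\tag{5}$$

*Step 1: $\Psi(j/\tau)$ is small for $j=1,\dots,k$.* At $\theta=j/\tau$, the argument of $\phi$ equals $j\,u(g)+o$, where
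$$o=\big\lfloor a+j\{g\}-jT\mathbf 1_A+\sqrt{\tau^2-j^2}\,z\big\rfloor\ \text{ on }A,\qquad o=\lfloor a+\tau G'\rfloor\ \text{ on }S\setminus A.$$
The offset $o$ depends on $g$ only through $\{g\}$.

Call $(g,z,G')$ *good* if all its coordinates lie in $(-T,T)$. There are at most $2|S|\le N$ coordinates, so (4) applies. Since $B=(k+\tau)T$, a good triple satisfies $u(g)\ge0$, $o\ge0$ and
$$|j\,u(g)+o|\le\|a\|_1+B|S|\le N .$$

Suppose that $(g,z,G')$ and $(g^*,z,G')$ are both good and have the same $Y_A$. Then they have the same offset, and $\phi(u(g))=\phi(u(g^*))$. Replace the $j$ copies of $u(g)$ by $u(g^*)$, one at a time. Every intermediate size lies between the first size and the last, so (3) gives
$$\phi(j\,u(g)+o)=\phi(j\,u(g^*)+o).$$

Thus, on good triples, $\rho(\phi(j\,u(g)+o))$ agrees with a $[0,1]$-valued function of $(Y_A,z,G')$. Every such function is orthogonal to $\zeta$, because $\mathbb E[\zeta\mid Y_A]=0$ and $(z,G')$ is independent of $g$. By Cauchy–Schwarz and (4),
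$$|\Psi(j/\tau)|\le\sqrt{\Pr[\text{not good}]}\le2^{-2k}.$$

*Step 2: extracting $\alpha_1$.* Let $\beta_j=(-1)^{j-1}\binom kj/j$, so that $\sum_{j=1}^k|\beta_j|\le2^k$. The $k$-th finite difference of a polynomial of degree below $k$ vanishes. Applied to $j\mapsto j^{d-1}$, this shows that $\sum_{j=1}^k\beta_jj^d$ equals 1 for $d=1$ and 0 for $2\le d\le k$. For $d>k$, the bound $j/\tau\le1/4$ gives $|\sum_j\beta_j(j/\tau)^d|\le2^{-k}$. Therefore
$$\frac{|\alpha_1|}{\tau}\le\Big|\sum_{j=1}^k\beta_j\Psi(j/\tau)\Big|+2^{-k}\le2\cdot2^{-k}.$$
The claim follows from (5) and $\mathbb E\zeta^2\ge1/80$. ∎

Combining Lemmas 2 and 3 produces exact collisions.

**Theorem 1.** *For every $s$-bit aggregated statistic $\phi$ on histograms, there are a set $U\subseteq X$ with $|U|\le14s\log|X|$ and a subspace $V\subseteq\mathbb R^X$ of codimension $|U|$ with the following property.*

*Let $U\subseteq S\subseteq X$. Let $y_1,y_2,y_3$ be nonnegative real vectors supported on $S$, with pairwise differences in $V$ and $\|y_i\|_1+2B|S|\le N$. Then there are histograms $v_1,v_2,v_3$ such that*
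$$y_i\le v_i\le y_i+2B\mathbf 1_S\qquad\text{and}\qquad\phi(v_1)=\phi(v_2)=\phi(v_3).$$

*Proof.* Take $U$ and the sets $A_x$ from Lemma 2. Let $V$ be spanned by the vectors $t_x=t_{A_x,x}$ for $x\notin U$. Outside $U$, the vector $t_x$ agrees with the unit vector at $x$. Hence $V$ has codimension $|U|$, and each $t\in V$ equals $\sum_{x\notin U}t(x)\,t_x$.

Put $a_i=y_i+B\mathbf 1_S$, and let $\mu_i$ be the law of $\phi(\lfloor a_i+\tau G\rfloor)$. The difference $a_i-a_1$ is a combination of the $t_x$ with $x\in S\setminus U$, and the absolute values of its coefficients sum to at most $2N$. For these $x$ we have $A_x\subseteq S$, so Lemma 3 applies along the whole segment from $a_1$ to $a_i$. For every $\rho$,
$$|p(a_i)-p(a_1)|\le320N2^{-k}<1/10 .$$
So $\mu_i$ and $\mu_1$ are within total variation distance $1/10$.

Let $\Sigma_i$ be the set of values that $\phi$ takes on histograms between $y_i$ and $y_i+2B\mathbf 1_S$. Since $\tau T+1\le B$, (4) gives $\mu_i(\Sigma_i)\ge1-2^{-4k}$. Thus $\mu_1(\Sigma_i)>0.8$ for all three $i$, and the three sets intersect. ∎

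### 3.4 The Best Possible Score

**Theorem 2.** *Let $\mathcal H$ be any class of models on $X$.*

*(a) Let $r=15s\log|X|$, and suppose that $N\ge64Br/\varepsilon$. Then every $s$-bit aggregated statistic conceals disparity $2d_r(\mathcal H)-\varepsilon$ for $\mathcal H$.*

*(b) For every $r\ge1$, some aggregated statistic with $O(r\log(rN/\varepsilon))$ bits has a sound score that is at most $2d_r(\mathcal H)+\varepsilon$ on balanced datasets. On every dataset, this score is at most $\Delta_{SP}(h,D)+4d_r(\mathcal H)+\varepsilon$.*

*Proof.* (a) Apply Theorem 1 to $\phi(v)=\mathsf{Agg}(0,v)$. The space $E=V^\perp+\mathbb R\mathbf 1_X$ has dimension at most $|U|+1\le r$. Choose $h\in\mathcal H$ with $\operatorname{dist}_\infty(h,E)\ge d_r-\varepsilon/4$.

Maximize $\langle t^+-t^-,h\rangle$ over $t^+,t^-\ge0$, subject to $t^+-t^-\perp E$ and $\|t^+\|_1+\|t^-\|_1=2$. By (1), the optimum is at least $2d_r-\varepsilon/2$. This linear program has at most $r+1$ equality constraints, so a basic optimal solution has at most $r+1$ nonzero entries. Since $\mathbf 1_X\in E$, both $t^+$ and $t^-$ are probability vectors.

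Let $S$ consist of $U$ and the two supports. Then $|S|\le2r$ and $2B|S|\le\varepsilon N/16$. The vectors $y_\pm=(N/4)t^\pm$ differ by an element of $V$. Theorem 1, with one of them repeated, gives histograms $v_\pm$ of size at most $N/2$ with $\phi(v_+)=\phi(v_-)$. By (3), the datasets $D=(v_+,v_+)$ and $D'=(v_+,v_-)$ have the same statistic.

The distribution $v_\pm/|v_\pm|$ is a mixture in which $t^\pm$ has weight at least $1-\varepsilon/4$. So the mean of $h$ under it is within $\varepsilon/4$ of $\langle t^\pm,h\rangle$. This gives $\Delta_{SP}(h,D')\ge2d_r-\varepsilon$.

(b) Choose $E$ of dimension $m\le r$ that approximates $\mathcal H$ within $d_r+\varepsilon/8$. Choose points $x_1,\dots,x_m$ that maximize the absolute determinant of a basis of $E$ evaluated at those points. By Cramer's rule, the basis $e_1,\dots,e_m$ with $e_i(x_j)=\mathbf 1[i=j]$ satisfies $\|e_i\|_\infty\le1$. Round its values to multiples of $\varepsilon/(16r)$ to obtain $\tilde e_i$. The statistic stores, for each group, its size and the sum of each $\tilde e_i$.

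A best approximation $e\in E$ to $h$ has $\|e\|_\infty\le2$. Hence $\tilde e=\sum_ie(x_i)\tilde e_i$ is within $d_r+\varepsilon/4$ of $h$, and its group means can be read from the statistic. Take as the score their absolute difference plus $2(d_r+\varepsilon/4)$. Soundness and both bounds follow from the triangle inequality. ∎

## 4. Lower Bounds for ML Models

### 4.1 Logistic Regression

By Theorem 2, it remains to estimate a width. In the following, $c$ and $C$ denote positive absolute constants, which may differ between statements.

**Lemma 4.** *Let $X\subset\mathbb Z^F$ consist of $n$ points of Euclidean norm at most $\Gamma$, where $\Gamma\ge1$. Let $\mathcal L$ be the class of logistic regression models with $\|w\|_2\le C\sqrt F/\varepsilon^2$. If $1\le r\le c\varepsilon^3n/\Gamma$, then $2d_r(\mathcal L)\ge1-\varepsilon$.*

*Proof.* Take any subspace of dimension at most $r$ and add the constants, obtaining $E$ of dimension at most $2r$. Let $\Pi$ be the orthogonal projection onto $E$, and put
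$$\delta=\sup_{h\in\mathcal L}\operatorname{dist}_\infty(2h-1,E)\le1 .$$
It suffices to prove $\delta\ge1-\varepsilon$.

Let $H=2h-1$ with $h\in\mathcal L$, and let $\psi=\psi^0-\psi^1$ for arbitrary $\psi^0,\psi^1\in\mathbb R^X$. By (1), $\langle\psi-\Pi\psi,H\rangle\le\delta\|\psi-\Pi\psi\|_1$. Since $\|H\|_\infty\le1$, this implies
$$(1-\delta)\|\psi^0\|_1\le\big(\|\psi^0\|_1-\langle\psi^0,H\rangle\big)+2\|\psi^1\|_1+2\|\Pi\psi\|_1.\tag{6}$$
We will let $\psi^0$ put opposite masses on the two sides of a random hyperplane. Subtracting $\psi^1$ will remove its low frequencies.

*The profile.* Use the Fourier transform $\hat\lambda(\xi)=\int\lambda(y)e^{-2\pi i\xi y}dy$. Fix an even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]$. For $0<\theta\le1$, set
$$\lambda_0(y)=\frac{\operatorname{sign}(y)}{2\theta}\mathbf 1[|y|\le\theta],\qquad\lambda_1=\lambda_0*\kappa,\qquad\lambda=\lambda_0-\lambda_1 .$$
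Then $\|\lambda_0\|_1=1$, $\hat\lambda$ vanishes on $[-1,1]$, and $\|\lambda\|_2^2\le1/(2\theta)$. The compactly supported antiderivative of $\lambda_0$ has $L_1$ norm $\theta/2$, so $\|\lambda_1\|_1\le\theta\|\kappa'\|_1/2$.

*The hyperplane.* Let $\omega\in\mathbb R^F$ have independent coordinates with density proportional to $(\sin(\pi y/2)/y)^4$. This density has mean 0 and finite variance $\nu$, and its Fourier transform vanishes outside $(-1,1)$. Distinct $x,x'\in X$ differ by at least 1 in some coordinate, so
$$\mathbb E\,e^{2\pi i\xi\langle\omega,x-x'\rangle}=0\qquad\text{whenever }|\xi|\ge1.\tag{7}$$
For $b\in\mathbb R$, let $\psi_b(x)=\lambda(\langle\omega,x\rangle-b)$. Define $\psi^0_b$ and $\psi^1_b$ from $\lambda_0$ and $\lambda_1$ in the same way.

For a unit vector $e\in\mathbb R^X$, Plancherel's theorem and (7) give
$$\mathbb E\int\langle\psi_b,e\rangle^2db=\int|\hat\lambda(\xi)|^2\,\mathbb E\Big|\sum_xe(x)e^{2\pi i\xi\langle\omega,x\rangle}\Big|^2d\xi=\|\lambda\|_2^2 .$$
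Summing over an orthonormal basis of $E$ yields $\mathbb E\int\|\Pi\psi_b\|_2^2\,db\le r/\theta$. By Markov's inequality and a union bound, we can fix $\omega$ such that
$$\int\|\Pi\psi_b\|_2^2\,db\le\frac{4r}\theta,\qquad\|\omega\|_2^2\le4\nu F,\qquad\frac1n\sum_x\langle\omega,x\rangle^2\le4\nu\Gamma^2 .$$

*Averaging over the bias.* Apply (6) to $\psi_b$ and $h_b(x)=\sigma(\gamma(\langle\omega,x\rangle-b))$, with $\gamma$ chosen below. Integrate over $|b|\le R$, where $R=\sqrt{8\nu}\,\Gamma+1$.

- At least half of the points satisfy $|\langle\omega,x\rangle|\le R-1$. So the left side integrates to at least $(1-\delta)n/2$.
- The first term on the right integrates to at most $\frac n\theta\int_0^\theta(1-\tanh(\gamma y/2))\,dy\le2n/(\gamma\theta)$.
- The second integrates to at most $n\theta\|\kappa'\|_1$.
- By Cauchy–Schwarz, the third integrates to at most $2\sqrt{2Rn\cdot4r/\theta}$.

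Therefore
$$1-\delta\le\frac4{\gamma\theta}+2\theta\|\kappa'\|_1+4\sqrt{\frac{8Rr}{\theta n}} .$$
Choose $\theta=\Theta(\varepsilon)$ and $\gamma=\Theta(\varepsilon^{-2})$ so that each of the first two terms is at most $\varepsilon/3$. For large enough $C$, all the $h_b$ lie in $\mathcal L$. Since $R=O(\Gamma)$, the last term is at most $\varepsilon/3$ for small enough $c$. ∎

**Lemma 5.** *For $q\ge2$, the class of all logistic regression models on $[q]^F$ has $d_r\le\varepsilon$ for some $r=O(q^{F-1}\varepsilon^{-2}\log^4q)$.*

*Proof.* Split the grid into $q^{F-1}$ lines parallel to the first axis. On each line, a model is monotone with values in $[0,1]$. It is therefore a convex combination of indicators of prefixes or of suffixes. It suffices to approximate the prefixes of $[q]$ in dimension $O(\varepsilon^{-2}\log^4q)$, add the constants, and take a direct sum over the lines.

Let $\ell=\lceil\log q\rceil+1$. A prefix is a disjoint union of dyadic intervals, at most one of each of $\ell$ lengths. For each length, assign to the intervals $J$ unit vectors $e_J\in\mathbb R^m$ with pairwise inner products at most $\varepsilon/\ell$ in absolute value. Normalized random sign vectors achieve this with $m=O(\ell^3/\varepsilon^2)$.

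Let $J(y)$ be the interval of that length containing $y$. The functions $y\mapsto\langle e_J,e_{J(y)}\rangle$ approximate the indicators $\mathbf 1_J$ within $\varepsilon/\ell$, and they span a space of dimension at most $m$. The sum of these $\ell$ spaces is as required. ∎

Combining Theorem 2 with Lemmas 4 and 5 gives our main result.

**Theorem 3.** *Let $F,q\ge2$, and let $\mathcal L$ be the class of logistic regression models with $\|w\|_2\le C\sqrt F/\varepsilon^2$.*

*(a) On $X=[q]^F$, every aggregated statistic with*
$$s\le\frac{c\,\varepsilon^3\min\{N,\,q^{F-1}\}}{\log^{5/2}N}$$
*bits conceals disparity $1-\varepsilon$ for $\mathcal L$.*

*(b) The same conclusion holds on every $X\subseteq\{0,1\}^F$ if $s\le c\varepsilon^3\min\{N,|X|\}/(\sqrt F\log^{5/2}N)$.*

*(c) On $[q]^F$, some aggregated statistic with $\min\{N,q^{F-1}\}\cdot\operatorname{poly}(F,\log q,\log N,1/\varepsilon)$ bits has a sound score that is at most $\Delta_{SP}(h,D)+\varepsilon$, for every logistic regression model and every dataset.*

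*Proof.* (a) Put $M=\min\{N,q^{F-1}\}$ and $q'=\min\{q,N\}$. Let $F'\ge2$ be the least integer with $(q')^{F'-1}\ge M$. Then $F'\le F$. Restrict the statistic to the subgrid $X'=[q']^{F'}$, with the other features set to zero.

By minimality, $|X'|\le(q')^2M\le N^3$, so $F'\le3\log N$. With $\Gamma=q'\sqrt{F'}$, we get
$$\frac{|X'|}\Gamma\ge\frac M{\sqrt{3\log N}},\qquad r=15s\log|X'|\le\frac{45c\,\varepsilon^3M}{\log^{3/2}N}.$$
Recall that $B=O(\log^{3/2}N)$. For small enough $c$, both Lemma 4 and Theorem 2(a) apply with $\varepsilon/2$ in place of $\varepsilon$. The concealed disparity is at least $2d_r-\varepsilon/2\ge1-\varepsilon$.

(b) Repeat the argument with any subset $X'\subseteq X$ of size $\min\{N,|X|\}$ and with $\Gamma=\sqrt F$.

(c) The whole dataset is an aggregated statistic of $O(NF\log q)$ bits. The other bound follows from Lemma 5 and Theorem 2(b), both with $\varepsilon/5$. ∎

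Part (b) allows the records to be restricted in advance, for instance to valid one-hot encodings. Lemma 5 also holds for $F=1$, where polylogarithmically many bits suffice. So for $q=N$ and fixed $\varepsilon$, adding a second feature raises the required length from polylogarithmic to nearly linear in $N$.

### 4.2 Neural Networks

The balanced dataset in Theorem 3 depends on the model and the statistic. With one hidden layer, we can prescribe its distribution up to a small error.

**Theorem 4.** *Let $\mathsf{Agg}$ be an $s$-bit aggregated statistic on $\{0,1\}^F$. Let $P$ be a distribution on $\{0,1\}^F$ with*
$$|\operatorname{supp}P|\le\frac{c\,\varepsilon N}{\log^{3/2}N},\qquad\max_xP(x)\le\frac{c\,\varepsilon^2}{s\log N}.$$
*Then $\mathsf{Agg}$ conceals disparity $1-\varepsilon$ for sigmoid networks with one hidden layer of $F$ neurons. Moreover, the groups of the balanced dataset can be taken within total variation distance $\varepsilon$ of $P$.*

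*Proof.* Let $X=\operatorname{supp}P$. Apply Theorem 1 to the $2s$-bit statistic $\phi(v)=(\mathsf{Agg}(v,0),\mathsf{Agg}(0,v))$. The space $E=V^\perp+\mathbb R\mathbf 1_X$ has dimension at most $30s\log N$. Let $\Pi$ be the orthogonal projection onto $E$ in $L_2(P)$.

For uniformly random $u\in\{0,1\}^F$, let $\chi_u(x)=(-1)^{\langle u,x\rangle}$. Every unit vector $e\in L_2(P)$ satisfies
$$\mathbb E_u\langle\chi_u,e\rangle_P^2=\sum_xP(x)^2e(x)^2\le\max_xP(x).$$
Summing over an orthonormal basis of $E$, we find $\chi=\chi_u$ with $\|\Pi\chi\|_{L_2(P)}\le\alpha:=\sqrt{30c}\,\varepsilon$.

Set $t(x)=P(x)(\chi(x)-\Pi\chi(x))$. Then $t\in V$, $\sum_xt(x)=0$, and $\|t-P\chi\|_1\le\alpha$. Let $t^+$ and $t^-$ be the positive and negative parts of $t$. Apply Theorem 1 with $S=X$ to
$$y_\pm=(N/2)t^\pm,\qquad y_*=(y_++y_-)/2 .$$
For small $c$, this gives histograms $v_+,v_-,v_*$ of size at most $N/2$ with the same value of $\phi$. Two applications of (3) show that $\mathsf{Agg}(v_*,v_*)=\mathsf{Agg}(v_+,v_-)$.

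Put $\eta=2\alpha+8B|X|/N=O(\sqrt c\,\varepsilon)$. The vectors $4v_\pm/N$ and $4v_*/N$ have total mass within $\eta$ of 1. They are within $\ell_1$ distance $\eta$ of $P\cdot(1\pm\chi)$ and $P$, respectively. Hence $v_*/|v_*|$ is $O(\eta)$-close to $P$, and the function $(1-\chi)/2$ has disparity $1-O(\eta)$ on $(v_+,v_-)$.

Finally, as $\gamma\to\infty$, the network
$$\sigma\Big(\gamma\Big(\sum_{j=1}^F(-1)^{j-1}\sigma\big(\gamma(\langle u,x\rangle-j+\tfrac12)\big)-\tfrac12\Big)\Big)$$
converges to $(1-\chi)/2$ on $\{0,1\}^F$. Taking $c$ small and $\gamma$ large completes the proof. ∎

### 4.3 Consequences for FairZK

**What is ruled out.** With enough possible feature vectors, no short aggregated statistic yields a sound score that is useful on all fair instances. Since this already happens for logistic regression, a better analysis across layers cannot remove the obstacle.

The conclusion extends in three directions.

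- Thresholding the model at $1/2$ leaves disparity at least $1-2\varepsilon$ on $D'$, by Markov's inequality.
- Giving every record the label 1 proves the same bounds for equal opportunity.
- Adding noise to the finished statistic, for example for differential privacy, does not help. The datasets $D$ and $D'$ then produce identically distributed releases.

**What is not ruled out.** The bounds are asymptotic and worst-case. They give no numerical limit for the three benchmarks of [1], where better scores may well exist. Weights are measured in grid units: they have root mean square $O(\varepsilon^{-2})$ for binary features, but grow with $q$ if the features are rescaled to $[0,1]$. We prove that collisions exist, and do not claim that they can be found efficiently. Definition 1 also excludes statistics that depend on the model, use several adaptive passes, or sample records at random.

**The role of the update property.** Each group has a sample of $O(F/\varepsilon^2)$ records that approximates the mass of every halfspace within $\varepsilon$ [10]. A logistic model is an average of halfspace indicators. Publishing such samples therefore gives a sound score with error $O(\varepsilon)$ from $O(F^2\varepsilon^{-2}\log q)$ bits. Theorem 3 separates aggregation exponentially from this kind of summary, which consists of individual records and brings back the inferences that FairZK set out to avoid.

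## 5. Conclusion

For deterministic, order-independent and updatable statistics, worst-case certification of logistic regression takes $\min\{N,q^{F-1}\}$ bits, up to factors polynomial in $F$, $\log q$, $\log N$ and $1/\varepsilon$. At this precision, a barely nontrivial score costs as much as a nearly exact one. Short and useful certificates must therefore restrict the population or the models, or leave this class of statistics. Determining what a few adaptive rounds of aggregation can certify remains open.
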